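# A Short Proof of $T$-Optimal Best-of-Both-Worlds Guarantees for Sparse Bandits using Stability-Penalty Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Ito, Komiyama and Mehta (2025) showed that real-time stability-penalty matching (SPM) has $O(\sqrt T)$ adversarial regret and $O(\ln T)$ stochastic regret in multi-armed bandits, while adapting to the unknown sparsity of signed losses. We give a short, self-contained proof of this theorem for the same algorithm, the same parameters and every Tsallis exponent $\alpha\in(0,1)$. We treat the change of the learning rate as a second linear loss, so that one scalar inequality controls both stability and penalty. This removes the need to bound the ratios of consecutive iterates. Two telescoping sums then replace the dyadic analysis of the learning rates. All constants are explicit.

**Keywords:** multi-armed bandits, sparse losses, best-of-both-worlds, stability-penalty matching

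## 1. Introduction

In the multi-armed bandit problem (Lai and Robbins, 1985; Auer et al., 2002), a learner picks one of $K$ arms in each of $T$ rounds. On picking arm $I_t$, it sees only the entry $\ell_{t,I_t}$ of the loss vector $\ell_t$. Its pseudo-regret is

$$
R_T=\max_{j\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j})\Big].
$$

A *best-of-both-worlds* (BOBW) bound covers adversarial and stochastic losses with a single algorithm. A *data-dependent* bound improves when the losses have structure, such as sparsity. The main theorem of Nguyen et al. (2025, Theorem 3) achieves both for sparse signed losses, with optimal dependence on $T$. This paper gives a simpler proof of that theorem.

Their algorithm is follow-the-regularized-leader (FTRL). Its iterate $q_t$ minimizes

$$
F_t(x)=\langle L_{t-1},x\rangle-\beta_tH(x)-\gamma\sum_{i=1}^K\ln x_i,
\qquad
H(x)=\frac1\alpha\Big(\sum_{i=1}^Kx_i^\alpha-1\Big),
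\tag{1}
$$

over the probability simplex. Here $L_{t-1}$ is the cumulative loss estimate and $H$ is the $\alpha$-Tsallis entropy. The parameter $\beta_t$ follows the SPM rule of Ito et al. (2024),

$$
\beta_{t+1}=\beta_t+\frac{z_t}{\beta_th_t},
\tag{2}
$$

where $h_t$ is the current entropy and $z_t$ is computed from the observed loss. Up to initial terms, the usual FTRL analysis bounds the regret by the expectation of

$$
\underbrace{\sum_{t=1}^T(\beta_{t+1}-\beta_t)H(q_{t+1})}_{\text{penalty}}
+\underbrace{\sum_{t=1}^T\frac{z_t}{\beta_t}}_{\text{stability}}.
$$

Two difficulties account for most of the original proof. First, the penalty involves the *next* iterate, whereas (2) uses the current one. The original proof therefore establishes $q_{t+1,i}=O(q_{t,i})$ for every arm, through several case analyses of Lagrange multipliers. Second, $z_t$ can be large, so the existing bound on $\sum_tz_t/\beta_t$ has to be extended. That bound itself groups the rounds by the dyadic scale of $h_t$. Our proof needs neither argument.

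### 1.1. Main Contributions and Techniques

Our main observation is that the term $-(\beta_{t+1}-\beta_t)H$ added to the objective is convex, so it can be replaced by its tangent at $q_t$. In relative coordinates, the coefficients of this tangent have total size at most $\alpha z_t/\beta_t$. The log-barrier absorbs a linear term this small, just as it absorbs the loss estimate. The paper is organized as follows.

- Section 2 bounds $\sum_tz_t/\beta_t$ on every sample path, using two telescoping sums.
- Section 3 states the theorem with explicit constants. We display the additive terms that the original statement suppresses, and show that an additive term is necessary.
- Appendix B proves the one-round inequality and deduces the theorem. Together with Section 2, it is the whole proof, and it invokes no result from the bandit literature.

Table 1 compares the two proofs. Appendix A discusses related works and the origins of our tools.

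**Table 1.** Ingredients of the two proofs.

| Step | Nguyen et al. (2025) | This paper |
|---|---|---|
| $q_{t+1,i}=O(q_{t,i})$ | Four lemmas and a corollary | Not needed |
| $H(q_{t+1})=O(h_t)$ | The ratio bound and a lemma of Ito et al. (2024) | Replaced by one tangent |
| Stability | Two cases, using the ratio bound and two imported inequalities | One scalar inequality, shared with the penalty |
| Lower bound on $h_t$ | Four technical lemmas | Concavity of $H$ |
| $\sum_tz_t/\beta_t$ | An auxiliary sequence, exceptional rounds and an imported dyadic bound | Two telescoping sums |

### 1.2. Problem Setup

Let $[K]=\{1,\dots,K\}$, let $e_j$ be the $j$-th standard basis vector, and let $\mathbf 1$ be the all-ones vector. For $p\in[0,1]$, write $\tilde p=\min(p,1-p)$.

The vector $\ell_t\in[-1,1]^K$ is chosen before $I_t$ is drawn. It has at most $S$ non-zero entries, where $1\le S\le K$ is unknown to the learner. We write $\mathbb E_t$ for the expectation conditional on $\ell_t$ and the first $t-1$ rounds. The *adversarial regime* makes no further assumption. The second regime, due to Zimmert and Seldin (2021), includes stochastic bandits with $C=0$.

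**Definition 1.** Let $\Delta\in[0,2]^K$ and $C\ge0$. The losses satisfy a *$(\Delta,C,T)$ self-bounding constraint* if every algorithm has
$$R_T\ge\sum_{t=1}^T\sum_{i=1}^K\Delta_i\,\mathbb P(I_t=i)-C.$$

As in the original theorem, we assume in this regime that there is an arm $i^*$ with $\Delta_i>0$ for all $i\ne i^*$. The smallest positive entry of $\Delta$ is denoted by $\Delta_{\min}$.

## 2. Stability-Penalty Matching by Telescoping

The following deterministic lemma contains all that we need about the sum $\sum_t z_t/\beta_t$. It assumes a bound on $z_t/\beta_t$, but none on $z_t$.

**Lemma 2.** *Let $\beta_1>0$, $z_t\ge0$ and $0<h_t\le\bar h$, and define $\beta_t$ by (2). Suppose that $w_t:=z_t/\beta_t\le\bar w\le\beta_1\bar h$ for all $t\in[T]$. With $\Lambda=\ln(\beta_{T+1}/\beta_1)$,*

$$
\sum_{t=1}^Tw_t\le\min\left\{\sqrt{2\bar h\sum_{t=1}^Tz_t},\ \ \sqrt{\Lambda\sum_{t=1}^Th_tz_t}+\bar w\Lambda\right\}.
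$$

**Proof.** Let $W_t=\sum_{s\le t}w_s$. Since $w_s=(\beta_{s+1}-\beta_s)h_s$, we have $W_t\le\bar h(\beta_t-\beta_1)+w_t\le\bar h\beta_t$. Hence

$$
W_t^2-W_{t-1}^2\le2W_tw_t\le2\bar hz_t,
$$

and summing over $t$ gives the first bound.

For the second bound, let $y_t=1-\beta_t/\beta_{t+1}=z_t/(\beta_t\beta_{t+1}h_t)$. Then $0\le y_t\le\ln(\beta_{t+1}/\beta_t)$, so $\sum_ty_t\le\Lambda$. Moreover,

$$
w_t=\frac{z_t}{\beta_{t+1}}+w_ty_t
\le\frac{z_t}{\sqrt{\beta_t\beta_{t+1}}}+\bar wy_t
=\sqrt{y_th_tz_t}+\bar wy_t.
$$

Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

## 3. Application: BOBW Bounds for Bandits with Sparse Losses

We analyze Algorithm 1 of Nguyen et al. (2025) without modification. Their constant $d=2$ has been substituted below.

> **Algorithm 1: Real-time SPM (Nguyen et al., 2025).**
>
> **Input:** $K\ge3$, $T\ge4K$ and $\alpha\in(0,1)$.
>
> Set $\beta_1=\frac{8K}{1-\alpha}$, $\gamma=\max\big\{6,\,48\sqrt{\alpha/(1-\alpha)}\big\}$ and $L_0=0$. For $t=1,\dots,T$:
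>
> 1. Let $q_t$ minimize $F_t$ in (1) over the simplex, and set $p_t=(1-\frac KT)q_t+\frac1T\mathbf 1$.
> 2. Draw $I_t\sim p_t$. Set $\hat\ell_t=(\ell_{t,I_t}/p_{t,I_t})\,e_{I_t}$ and $L_t=L_{t-1}+\hat\ell_t$.
> 3. Compute $\beta_{t+1}$ by (2), with $h_t=H(p_t)$ and
> $$z_t=\min\left\{\frac{12^{2-\alpha}}{2(1-\alpha)}\,\tilde p_{t,I_t}^{\,2-\alpha}\,\hat\ell_{t,I_t}^{\,2},\ \ \frac{72\beta_t}{\gamma}\,\ell_{t,I_t}^2\right\}.$$

Define

$$
\bar h=\frac{K^{1-\alpha}-1}{\alpha},
\qquad
\Gamma=\gamma K\ln T+\beta_1\bar h+4K.
$$

**Theorem 3.** *For any $K\ge3$, $T\ge4K$ and $\alpha\in(0,1)$, Algorithm 1 satisfies both of the following bounds.*

- *In the adversarial regime,*
$$
R_T\le24\sqrt{\frac{(K^{1-\alpha}-1)S^\alpha T}{\alpha(1-\alpha)}}+\Gamma.
\tag{3}
$$
- *Under a $(\Delta,C,T)$ self-bounding constraint,*
$$
R_T\le1200\,V+68\sqrt{CV}+2\Gamma,
\qquad
V=\frac{(K-1)^{1-\alpha}S^\alpha\ln T}{\alpha(1-\alpha)\Delta_{\min}}.
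\tag{4}
$$

Nguyen et al. choose $\alpha=1-\frac1{2\ln K}$, which does not depend on $S$. The leading term of (3) is then $O(\sqrt{ST\ln K})$, while $V=O(S\ln K\ln T/\Delta_{\min})$ and $\Gamma=O(K\sqrt{\ln K}\,\ln T)$.

**Remark 4.** Theorem 3 is the original theorem at full strength. The original proof incurs the same three terms that make up $\Gamma$. It omits them from the $O(\cdot)$ statement because they contain neither $\sqrt T$ nor $\ln T/\Delta_{\min}$ (Nguyen et al., 2025, end of Appendix B.1). Under that convention, (3) and (4) give the two original bounds. The third summand of the original self-bounding bound is not needed.

### 3.1. Proof Sketch for Theorem 3

Write $q_{t+1,i}=q_{t,i}(1+u_i)$ and $w_t=z_t/\beta_t$. After $H$ is replaced by its tangent at $q_t$, the stability and penalty of round $t$ are together at most

$$
w_t+\sum_{i=1}^K\Big[(a_i+b_i)|u_i|-c_i\big(|u_i|-\ln(1+|u_i|)\big)\Big].
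$$

Here $a_i$ comes from the loss estimate, $b_i$ from the tangent, and $c_i$ from the curvature of the regularizer. The choice of $\gamma$ ensures $a_i+b_i\le c_i/2$. The $i$-th summand is then at most $(a_i+b_i)^2/c_i$ *whatever the value of $u_i$*, which is why no ratio bound is needed. These quantities add up to at most $w_t$, so $R_T\le\Gamma+2\,\mathbb E\sum_tw_t$. Lemma 2 and Hölder's inequality finish the argument. The complete proof is in Appendix B.

### 3.2. A Lower Bound for the Additive Term

The next proposition, proved in Appendix C, explains why we display $\Gamma$. It is not used in the proof of Theorem 3.

**Proposition 5.** *If $\ell_t=-e_1$ for all $t$, then Algorithm 1 has*
$$R_T\ge\tfrac34\gamma(K-1)\ln\Big(1+\frac T{\gamma K}\Big).$$

This instance has $S=1$, $\Delta_{\min}=1$ and $C=0$. For $\alpha=1/2$ and $T=48K$, its regret is $\Omega(K)$, whereas the leading terms of (3) and (4) are $O(K^{3/4})$ and $O(\sqrt K\ln K)$. Thus neither bound can hold with absolute constants and no additive term.

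## 4. Conclusion and Future Works

The sparse BOBW guarantee of real-time SPM follows from a one-round inequality and two telescoping sums. We have not re-proved the other results of Nguyen et al. (2025), which concern lower bounds and different algorithms. Lemma 2 does not depend on the regularizer or the feedback model. It would be interesting to see whether the tangent argument also removes the ratio bounds from SPM analyses of graph and linear bandits.

## References

- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014. arXiv:1301.0534.
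- S. Ito, T. Tsuchiya and J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*, 2024. arXiv:2403.00715.
- J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. *JMLR*, 2016.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- J. Lee, J. Honda, S. Ito and C. Kim. Adaptive learning rates with surrogate probability for follow-the-perturbed-leader. arXiv:2606.06043, 2026.
- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 2017.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Q. Nguyen, S. Ito, J. Komiyama and N. A. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. *COLT*, PMLR 291:4386–4451, 2025. Numbering refers to arXiv:2502.08143.
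- C.-E. Tsai, Y.-T. Lin and Y.-H. Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. arXiv:2305.13946, 2023.
- T. Tsuchiya, S. Ito and J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: Sparsity, game-dependency, and best-of-both-worlds. *NeurIPS*, 2023. arXiv:2305.17301.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Related Works

**Sparse and best-of-both-worlds bounds.** Kwon and Perchet (2016) studied bandits with sparse losses, and Bubeck et al. (2018) handled signed losses by adding a fixed log-barrier. Tsuchiya et al. (2023) obtained a sparse BOBW bound with extra logarithmic factors in $T$. Nguyen et al. (2025) removed these factors, building on the SPM rule of Ito et al. (2024). Theirs is the only earlier proof of Theorem 3 that we know.

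Among later works, Lee et al. (2026) bring SPM to follow-the-perturbed-leader. They avoid the next-round penalty by building surrogate probabilities into the algorithm, and they adapt the summation lemmas of Ito et al. (2024). Zhang (2026) obtains optimal first-order and BOBW bounds for non-negative losses, with a stochastic analysis that bounds the ratios of consecutive iterates.

**Proof techniques.** Several of our tools have earlier sources.

- Telescoping the minimum of the FTRL objective is standard; see McMahan (2017).
- The conjugate functions $v-\ln(1+v)$ and $-s-\ln(1-s)$ come from self-concordance (Nesterov, 2004). Abernethy et al. (2008) brought self-concordance to bandits, and Tsai et al. (2023) use this pair in a one-round FTRL bound.
- The tangent bound on $H$ is closely related to the entropy comparison of Ito et al. (2024, Lemma 11). That lemma gives $H(x)\le(1+\alpha(r-1))H(q)$ under the hypothesis that $x_i\le rq_i$ for all $i$.
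- Our set $J$ in Appendix B.2 is a form of the familiar shift of the losses by a constant (Wei and Luo, 2018; Zimmert and Seldin, 2021). The final self-bounding step also follows these works.
- The first half of Lemma 2 adapts the squared-sum argument for AdaHedge (de Rooij et al., 2014, Lemma 5). The second half telescopes the logarithm of the learning rate, a common device that also appears in Zhang (2026).
- Lemma 7 and the choice of comparator follow Nguyen et al. (2025).

Our contributions are the joint treatment of stability and penalty in Lemma 6, with no hypothesis on ratios, and the direct analysis of (2) in Lemma 2.

## Appendix B. Proofs for Section 3

### B.1. Proof for Theorem 3

Let $w_t=z_t/\beta_t$, and let $M_t$ be the minimum of $F_t$ over the simplex, for $t\le T+1$. The function $F_t$ is strictly convex and diverges at the boundary. Its minimizer $q_t$ is therefore unique and has positive entries, and $\nabla F_t(q_t)$ is a multiple of $\mathbf 1$.

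The entropy $H$ is concave and non-negative on the simplex, and it attains its maximum $\bar h$ at the uniform distribution. Since $p_t$ mixes $q_t$ with that distribution using weight $K/T\le1/4$,

$$
q_{t,i}\le\tfrac43p_{t,i},
\qquad
\max\big\{H(q_t),\tfrac KT\bar h\big\}\le h_t\le\bar h.
\tag{5}
$$

Next, $w_t\le72/\gamma$ by the definition of $z_t$. The parameters satisfy $\gamma\ge6$ and $\gamma^2\ge48^2\alpha=32\cdot72\,\alpha$. Also $\beta_1\bar h\ge8K\ln K$, because $K^{1-\alpha}-1\ge(1-\alpha)\ln K$. Hence

$$
w_t\le12\le\beta_1\bar h,
\qquad
\alpha w_t\le\gamma/32.
\tag{6}
$$

Thus Lemma 2 applies with $\bar w=12$. Furthermore, (5) and (6) give $\beta_{t+1}-\beta_t=w_t/h_t\le\beta_1T/K$, so

$$
\Lambda\le\ln(1+T^2/K)\le2\ln T.
\tag{7}
$$

We use two more lemmas, proved in Appendices B.2 and B.3.

**Lemma 6.** *For every $t\in[T]$, we have $\langle\hat\ell_t,q_t\rangle\le M_{t+1}-M_t+2w_t$.*

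**Lemma 7.** *For every $t\in[T]$ and every fixed arm $i^*$,*

$$
\mathbb E_t[z_t]\le\frac{72S^\alpha}{1-\alpha},
\qquad
\mathbb E_t[h_tz_t]\le\frac{144(K-1)^{1-\alpha}S^\alpha}{\alpha(1-\alpha)}\,(1-p_{t,i^*}).
$$

**Proof (of Theorem 3).** Fix an arm $j$, and let $\bar x=(1-\frac KT)e_j+\frac1T\mathbf 1$. We have

$$
M_{T+1}\le F_{T+1}(\bar x)\le\langle L_T,\bar x\rangle+\gamma K\ln T,
\qquad
M_1\ge-\beta_1\bar h.
$$

Summing Lemma 6 over $t$ therefore gives

$$
\sum_{t=1}^T\langle\hat\ell_t,q_t-\bar x\rangle\le\gamma K\ln T+\beta_1\bar h+2\sum_{t=1}^Tw_t.
$$

Take expectations and use $\mathbb E_t[\hat\ell_t]=\ell_t$. Both $\|p_t-q_t\|_1$ and $\|\bar x-e_j\|_1$ are at most $2K/T$, so replacing $q_t-\bar x$ by $p_t-e_j$ costs at most $4K$ in total. Since $j$ is arbitrary,

$$
R_T\le\Gamma+2\,\mathbb E\sum_{t=1}^Tw_t.
\tag{8}
$$

*Adversarial regime.* Combine (8) with the first bound of Lemma 2, Jensen's inequality and Lemma 7. This gives

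$$
R_T\le\Gamma+2\sqrt{2\bar h\cdot\frac{72S^\alpha T}{1-\alpha}},
$$

which is (3).

*Adversarial regime with a self-bounding constraint.* We may assume $R_T\ge0$. Definition 1 gives $\mathbb E\sum_t(1-p_{t,i^*})\le(R_T+C)/\Delta_{\min}$. Combine (8) with the second bound of Lemma 2, (7), Jensen's inequality and Lemma 7 to obtain

$$
\begin{aligned}
R_T&\le\Gamma+48\ln T+\sqrt{1152\,V(R_T+C)}\\
&\le\Gamma+24V+\Big(\frac{R_T}2+576V\Big)+34\sqrt{CV}.
\end{aligned}
$$

The second line uses $V\ge2\ln T$, subadditivity of the square root and the AM–GM inequality. Rearranging gives (4). ∎

### B.2. Stability Proof

**Proof (of Lemma 6).** We drop the index $t$ from $q,p,\beta,w,h,I,\ell$ and $\hat\ell$. Let $x=q_{t+1}$ and $\delta=\beta_{t+1}-\beta_t=w/h$. Write $x_i=q_i(1+u_i)$, so that $u_i>-1$ and $\sum_iq_iu_i=0$. Since $F_{t+1}=F_t+\langle\hat\ell,\cdot\rangle-\delta H$,

$$
\langle\hat\ell,q\rangle+M_t-M_{t+1}
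=\langle\hat\ell,q-x\rangle+\delta H(x)-\big(F_t(x)-F_t(q)\big).
\tag{9}
$$

We bound the three terms on the right in turn.

*The loss.* Let $J=\{I\}$ if $p_I\le1/2$, and $J=[K]\setminus\{I\}$ otherwise. Either way, $|q_I-x_I|=|\sum_{i\in J}q_iu_i|$, and $\sum_{i\in J}q_i\le\frac43\tilde p_I$ by (5). Put $a_i=|\hat\ell_I|q_i$ for $i\in J$ and $a_i=0$ otherwise. Then

$$
\langle\hat\ell,q-x\rangle\le\sum_ia_i|u_i|,
\qquad
\sum_ia_i\le\tfrac43|\ell_I|,
\qquad
\sum_i\frac{a_i^2}{q_i^\alpha}\le\tfrac{16}9\,\tilde p_I^{\,2-\alpha}\hat\ell_I^{\,2}.
\tag{10}
$$

The last inequality uses $\sum_{i\in J}q_i^{2-\alpha}\le(\sum_{i\in J}q_i)^{2-\alpha}$.

*The penalty.* By concavity and $\sum_iq_iu_i=0$,

$$
H(x)\le H(q)+\sum_iq_i^\alpha u_i=H(q)+\sum_i(q_i^\alpha-q_i)u_i.
$$

Put $b_i=\delta(q_i^\alpha-q_i)\ge0$. Since $\delta H(q)\le\delta h=w$ by (5),

$$
\delta H(x)\le w+\sum_ib_i|u_i|,
\qquad
\sum_ib_i=\alpha\delta H(q)\le\alpha w.
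\tag{11}
$$

*The curvature.* Subtracting $\langle\nabla F_t(q),x-q\rangle=0$ gives $F_t(x)-F_t(q)=\sum_iD_i(u_i)$, where

$$
D_i(u)=\beta q_i^\alpha\Big(u-\frac{(1+u)^\alpha-1}\alpha\Big)+\gamma\big(u-\ln(1+u)\big).
$$

Put $c_i=(1-\alpha)\beta q_i^\alpha+\gamma$. We have $D_i(0)=D_i'(0)=0$ and, for all $u>-1$,

$$
D_i''(u)=\frac{(1-\alpha)\beta q_i^\alpha}{(1+u)^{2-\alpha}}+\frac\gamma{(1+u)^2}\ge\frac{c_i}{(1+|u|)^2}.
$$

Integrating twice from $0$ yields

$$
F_t(x)-F_t(q)\ge\sum_ic_i\big(|u_i|-\ln(1+|u_i|)\big).
\tag{12}
$$

*Combining the bounds.* For $0\le s\le1/2$ and $v\ge0$,

$$
sv-\big(v-\ln(1+v)\big)\le-s-\ln(1-s)\le s^2,
$$

since the left side is maximized at $v=s/(1-s)$. Apply this with $v=|u_i|$ and $s=(a_i+b_i)/c_i$. This is allowed because $c_i\ge\gamma\ge6$, so (10), (11) and (6) give $s\le\frac29+\frac1{32}<\frac12$. By (10)–(12), the right side of (9) is thus at most

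$$
w+\sum_i\frac{(a_i+b_i)^2}{c_i}\le w+2\sum_i\frac{a_i^2}{c_i}+2\sum_i\frac{b_i^2}{c_i}.
$$

Bounding $c_i$ below by each of its two summands in turn, (10) gives

$$
\sum_i\frac{a_i^2}{c_i}
\le\frac{16}9\min\left\{\frac{\tilde p_I^{\,2-\alpha}\hat\ell_I^{\,2}}{(1-\alpha)\beta},\ \frac{\ell_I^2}\gamma\right\}
\le\frac{16}9\cdot\frac w6\le\frac w3.
$$

The middle inequality holds because the constants $12^{2-\alpha}/2$ and $72$ in $z_t$ are both at least $6$. Finally, (11) and (6) give $\sum_ib_i^2/c_i\le(\alpha w)^2/\gamma\le w/32$. Hence (9) is at most $(1+\frac23+\frac1{16})w\le2w$. ∎

### B.3. Proof of the Technical Lemma

**Proof (of Lemma 7).** Use the first term in the definition of $z_t$, then $\tilde p_{t,i}\le p_{t,i}$, and then Hölder's inequality on the support of $\ell_t$:

$$
\mathbb E_t[z_t]
\le\frac{72}{1-\alpha}\sum_{i:\,\ell_{t,i}\ne0}\tilde p_{t,i}^{\,1-\alpha}
\le\frac{72S^\alpha}{1-\alpha}\Big(\sum_{i=1}^K\tilde p_{t,i}\Big)^{1-\alpha}.
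$$

The first claim follows from $\sum_i\tilde p_{t,i}\le1$.

For the second claim, let $\varepsilon=1-p_{t,i^*}$. Then $\sum_i\tilde p_{t,i}\le2\varepsilon$, so $\mathbb E_t[z_t]\le144S^\alpha\varepsilon^{1-\alpha}/(1-\alpha)$. By Hölder's inequality again,

$$
h_t\le\frac1\alpha\sum_{i\ne i^*}p_{t,i}^\alpha\le\frac{(K-1)^{1-\alpha}}\alpha\,\varepsilon^\alpha.
$$

Since $h_t$ is determined before $I_t$ is drawn, multiplying these two bounds proves the claim. ∎

## Appendix C. Proof of the Lower Bound in Proposition 5

Fix $t$. On this instance $L_{t-1}=-Ge_1$, where $G\ge0$ and $\mathbb E[G]=t-1$. Since $\nabla F_t(q_t)$ is a multiple of $\mathbf 1$, every $i\ne1$ satisfies

$$
\beta_tq_{t,i}^{\alpha-1}+\frac\gamma{q_{t,i}}=G+\beta_tq_{t,1}^{\alpha-1}+\frac\gamma{q_{t,1}}.
$$

The function $r\mapsto\beta_tr^{\alpha-1}+\gamma/r$ is strictly decreasing, so $q_{t,i}\le q_{t,1}$ and hence $q_{t,1}\ge1/K$. The same identity now gives $\gamma/q_{t,i}\le G+\gamma K$. By Jensen's inequality, $\mathbb E[q_{t,i}]\ge\gamma/(t-1+\gamma K)$. Using (5),

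$$
R_T=\sum_{t=1}^T\sum_{i\ne1}\mathbb E[p_{t,i}]
\ge\frac34(K-1)\sum_{t=1}^T\frac\gamma{t-1+\gamma K}
\ge\frac34\gamma(K-1)\ln\Big(1+\frac T{\gamma K}\Big).\qquad∎
$$
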